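# Fast algorithm for computing nonlocal operators with semialgebraic kernels in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernels of peridynamics and nonlocal diffusion jump across hypersurfaces: the edge of a variable horizon, the boundary of the body, the shadow of a crack. The algorithm of Tian and Engquist for truncated kernels takes $O(N^{2-1/d})$ operations for $N$ unknowns in dimension $d\ge2$. We show that in every fixed dimension, an integral operator with a bounded semialgebraic kernel can be applied to the trigonometric interpolant of $N$ arbitrary grid values, with accuracy $\epsilon$, in $N\log^{O(1)}(N/\epsilon)$ operations. This includes the set-up, and is counted in exact real arithmetic with root finding. The output consists of Fourier coefficients, or of values at points within $\epsilon$ of prescribed targets. The cost is polynomial in the complexity of the kernel and independent of its coefficients. No smoothness, curvature or transversality of the singular sets is needed. The main ingredient is a sparsity theorem: a square integrable holonomic function of $m$ variables has only $O(B^m\log^{m/2}(1/\epsilon))$ significant Gaussian wave packet coefficients among the order $B^{2m}$ in a phase space box of side $B$.

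## 1. Introduction

Peridynamics and nonlocal diffusion describe a medium through interactions between points at a finite distance [22, 14]. This allows them to treat fracture and anomalous transport, but it makes the discrete operators dense. A model operator is

$$\mathcal Lu(x)=\int\omega(x,y)\,(u(y)-u(x))\,dy,\qquad \omega(x,y)=\frac{\kappa(x,y)}{\delta(x,y)^{d+2}}\,\gamma\Big(\frac{|y-x|}{\delta(x,y)}\Big),\tag{1.1}$$

where $u$ is set to zero outside a domain $\Omega$. The horizon $\delta$ varies in a heterogeneous medium. The profile $\gamma$ vanishes for $s>1$, and typically $\gamma(s)=1/s$ for $s\le1$. After scaling, we take the integral over the cube $[0,1]^d\supset\Omega$.

Fast multipole and hierarchical matrix methods [16, 18] need a kernel that is smooth off the diagonal. FFT methods need convolution structure; see [20, 7] for recent examples. Neither applies to (1.1). Tian and Engquist [23] split off the jump at the horizon and summed it over a tree of boxes. Their cost is $O(N\log N)$ for $d=1$ and $O(N^{2-1/d})$ for $d\ge2$. They viewed this as a first multipole-type method for singular sets of codimension one, and suggested that elements other than boxes, such as curvelets, might reduce the cost in higher dimensions.

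Two other lines of work bear on this question. Semialgebraic range searching handles general geometry, but with near-linear storage it spends about $N^{1-1/d}$ operations per target [1]. Fourier integral operators are sparse in wave packet frames [11, 8, 10, 13], and can be applied quickly by butterfly algorithms [9] or, near caustics, by the method of [12]. This covers averages over spheres of smoothly varying radius. It relies on smooth phase functions or a smooth canonical graph, and these are lost when singular hypersurfaces end, meet or touch, as they do at boundaries and cracks.

In this work we obtain near-linear cost without any hypothesis on the geometry of the singular sets. A subset of $\mathbb R^m$ is *semialgebraic of complexity at most $D$* if it is defined by a Boolean formula with at most $D$ sign conditions on real polynomials of degree at most $D$. A function has complexity at most $D$ if its graph does. We always take $D\ge2$. Let $\mathcal T_n$ be the space of trigonometric polynomials on $[0,1]^d$ with frequencies in $[-n,n]^d$, and let $\Pi_n$ be the orthogonal projection onto it. An element of $\mathcal T_n$ is the interpolant of $N=(2n+1)^d$ arbitrary grid values, and its $L^2$ norm $\|u\|$ is their root mean square.

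Arithmetic, comparisons and elementary functions of real numbers have unit cost. Finding the roots of a univariate polynomial of degree $k$ costs $k^{O(1)}$. The letters $C,c$ denote positive constants that depend only on the dimension.

**Theorem 1.1.** *Let $a,\phi$ be real semialgebraic functions of complexity at most $D$ on $[0,1]^{2d}$, with $|a|\le1$ and $|\phi|\le n$. Set*

$$Tu(x)=\int_{[0,1]^d}K(x,y)u(y)\,dy,\qquad K=ae^{i\phi}.$$

*Let $0<\epsilon<1/2$ and $\ell=\log(N/\epsilon)$.*

*(a) After a deterministic set-up of $N(D\ell)^C$ operations, $\Pi_nTu$ can be computed for any $u\in\mathcal T_n$, with $L^2$ error at most $\epsilon\|u\|$, in $D^C(N+\ell^{2d})\,\ell^d$ operations.*

*(b) Given $x_1,\dots,x_M\in[0,1]^d$, one can find points $\tilde x_i\in[0,1]^d$, independent of $u$, with $|\tilde x_i-x_i|_\infty\le\epsilon$, and compute each $Tu(\tilde x_i)$ with error at most $\epsilon\|u\|$. The total cost is $(N+M)(D\ell)^C$ operations.*

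For a fixed kernel and $\epsilon=N^{-O(1)}$, an application in (a) costs $O(N\log^dN)$. The targets are moved in (b) because $Tu$ may be discontinuous. For (1.1) they need not be moved, and the data need not be algebraic.

**Corollary 1.2.** *Let $\Omega\subset[0,1]^d$ be open and semialgebraic. Let $\gamma$ be semialgebraic, zero for $s>1$ and $C^1$ on $(0,1]$, with $|\gamma(s)|+s|\gamma'(s)|=O(s^{-d-\beta})$ for some $0\le\beta<1$. Let $\delta=\delta_0\delta_1$ with $0<\delta_0\le1$ and $|\nabla_y\delta|\le1/2$. Suppose that $\kappa$ and $\delta_1>0$ are real analytic on $[0,1]^{2d}$ and can be evaluated at unit cost. Then for $u\in\mathcal T_n$, the function $\mathcal L(u1_\Omega)$ can be evaluated with error $\epsilon\|u\|$, at any $N$ points of $\Omega$ at distance at least $\epsilon$ from $\partial\Omega$, in*

$$O\big(N\log^C(N/(\epsilon\delta_0))\big)$$

*operations. The implied constant depends on $\Omega,\gamma,\kappa,\delta_1$, but not on $\delta_0$. If $\kappa$ and $\delta_1$ are only $C^\infty$, the cost is $O(N(N/(\epsilon\delta_0))^\theta)$ for every $\theta>0$.*

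The gradient condition is empty when $\delta$ depends on $x$ alone. We stress that the algorithm integrates the kernel against the interpolant. It is therefore spectrally accurate for samples of a smooth periodic function. It does not reproduce the matrix of the staircase quadrature in [23], or a low-order finite element matrix, to accuracy $\epsilon$.

In place of the smoothness of the kernel, we use the differential equations that it satisfies. Section 2 shows that such equations force sparsity in a Gaussian wave packet frame, and that they locate the significant entries. This is the main new step. Section 3 constructs the charts used to compute those entries. Section 4 gives the algorithm and examples.

We use freely that, in a fixed number of variables, resultants, squarefree parts, cylindrical decompositions and quantifier elimination take $D^C$ operations and have output of complexity $D^C$ [3]. In particular, sums, products and compositions of a bounded number of semialgebraic functions have complexity $D^C$.

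## 2. The role of differential equations of kernels

On $\mathbb R^m$, let $Z_j$ be multiplication by $z_j$ and let $Z_{m+j}=(2\pi i)^{-1}\partial_j$, for $1\le j\le m$. For a polynomial $P=\sum c_\alpha\zeta^\alpha$ in $2m$ variables, write $P(Z)=\sum c_\alpha Z_1^{\alpha_1}\cdots Z_{2m}^{\alpha_{2m}}$.

We call $f\in L^2(\mathbb R^m)$ *holonomic of degree $k$* if the following holds. For every set $I\subset\{1,\dots,2m\}$ with $m+1$ elements, there is a nonzero polynomial $P_I$ of degree at most $k$, involving only the variables $\zeta_i$ with $i\in I$, such that $P_I(Z)f=0$ in the sense of distributions. By a dimension count, every $f\in L^2$ that is holonomic in Bernstein's sense has this property for some $k$ [4, 25].

For $\zeta=(p,q)\in\mathbb R^{2m}$, define

$$W_\zeta f(z)=e^{2\pi iq\cdot z}f(z-p),\qquad g(z)=2^{m/4}e^{-\pi|z|^2},\qquad g_\zeta=W_\zeta g.$$

**Theorem 2.1.** *Let $f\in L^2(\mathbb R^m)$ be holonomic of degree $k\ge2$. Let $B\ge2$ and let $J\ge1$ be an integer. There is a set $\Sigma\subset\frac12\mathbb Z^{2m}\cap[-B,B]^{2m}$ with*

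$$|\Sigma|\le k^CB^mJ^{m/2}$$

*such that $|\langle f,g_\zeta\rangle|\le2^{-J}\|f\|$ at every other point of $\frac12\mathbb Z^{2m}\cap[-B,B]^{2m}$. Given the polynomials $P_I$, this set can be listed in $(kJ)^CB^m\log B$ operations.*

The bound does not depend on the coefficients of the $P_I$. It is sharp in $B$ and $J$. Indeed, $f=e^{-\pi|z|^2/B^2}$ is holonomic of degree one, and $|\langle f,g_{(p,q)}\rangle|\ge ce^{-\pi|q|^2}$ for $|p|\le B$. So at least $cB^mJ^{m/2}$ points are needed when $C\log B\le J\le B^2$.

### 2.1. One equation

Write $P_\alpha=\partial^\alpha P/\alpha!$ and set $R=6m\sqrt{Jk}$. The first lemma is a quantitative form of microlocal elliptic regularity.

**Lemma 2.2.** *Let $P\neq0$ have degree at most $k$, and let $f\in L^2$ satisfy $P(Z)f=0$. If*

$$R^{|\alpha|}|P_\alpha(\zeta)|\le|P(\zeta)|\quad\text{for all }\alpha,\tag{2.1}$$

*then $|\langle f,g_\zeta\rangle|\le2^{-J}\|f\|$.*

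*Proof.* Since $P\ne0$, (2.1) implies $P(\zeta)\ne0$. We have $W_\zeta^{-1}Z_jW_\zeta=Z_j+\zeta_j$. Hence $f_0=W_\zeta^{-1}f$ satisfies

$$f_0=Ef_0,\qquad E=-\sum_{\alpha\ne0}\frac{P_\alpha(\zeta)}{P(\zeta)}Z^\alpha .$$

It follows that $\langle f,g_\zeta\rangle=\langle f_0,g\rangle=\langle f_0,(E^*)^Jg\rangle$.

Let $H_r$ be the space of polynomials of degree at most $r$, multiplied by $g$. Each $Z_j$ is a combination of a creation and an annihilation operator, with coefficients of modulus $1/(2\sqrt\pi)$. So it maps $H_r$ to $H_{r+1}$ with norm at most $\sqrt{r+1}$. Thus $E^*$ maps $H_r$ to $H_{r+k}$, and for $r\le(J-1)k$ its norm there is at most

$$\sum_{\alpha\ne0}\Big(\frac{\sqrt{Jk}}R\Big)^{|\alpha|}=\Big(1-\frac1{6m}\Big)^{-2m}-1\le\frac12 .$$

Therefore $\|(E^*)^Jg\|\le2^{-J}$. ∎

### 2.2. Counting the wave packets

*Proof of Theorem 2.1.* Fix $I$, an index $i\in I$, and values of the $m$ coordinates $\zeta_{I\setminus i}$. Consider the polynomials $(P_I)_\beta$ as functions of the $i$-th coordinate alone, and discard those that vanish identically. Let $L_{I,i}(\zeta_{I\setminus i})$ be the list of points of $\frac12\mathbb Z\cap[-B,B]$ within distance $kR$ of a complex root of a remaining one. Its length is at most

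$$(k+1)^{m+1}\,k\,(4kR+1)\le k^C\sqrt J .$$

Suppose that $\zeta$ is a lattice point in the box with $|\langle f,g_\zeta\rangle|>2^{-J}\|f\|$. We claim that

$$\text{for every }I\text{ there is }i\in I\text{ with }\zeta_i\in L_{I,i}(\zeta_{I\setminus i}).\tag{2.2}$$

Put $P=P_I$, and choose $\alpha$ to maximize $R^{|\alpha|}|P_\alpha(\zeta)|$. By Lemma 2.2, $\alpha\ne0$ and $P_\alpha(\zeta)\ne0$. Choose $i$ with $\alpha_i>0$; then $i\in I$. Let $Q$ be $P_{\alpha-e_i}$ as a function of the $i$-th coordinate. Then $Q'(\zeta_i)=\alpha_iP_\alpha(\zeta)\neq0$, and maximality gives $|Q(\zeta_i)|\le R|Q'(\zeta_i)|$. Since $Q'/Q$ is the sum of $(\zeta_i-r)^{-1}$ over at most $k$ roots $r$, some root lies within $kR$ of $\zeta_i$. This proves (2.2).

Now start with all $2m$ indices. While more than $m$ remain, let $I$ consist of the $m+1$ smallest remaining ones, and delete an index given by (2.2). After $m$ deletions, $m$ indices survive. Going through the deletions in reverse order, we recover $\zeta$ from three pieces of data:

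- the sequence of deleted indices, with at most $(m+1)^m$ choices;
- the surviving coordinates, with at most $(4B+1)^m$ choices;
- the position of each deleted coordinate in its list, with at most $(k^C\sqrt J)^m$ choices.

Let $\Sigma$ be the set of all points generated in this way. Each list costs $(kJ)^C$ operations, and duplicates are removed by sorting. ∎

The deletion argument is a finite counterpart of the one in Kuratowski's characterization of the alephs [19].

### 2.3. Equations for semialgebraic kernels

Let $a,\phi$ be real semialgebraic functions on $\mathbb R^m$ of complexity at most $D$. Let $F(z,w)$ be the squarefree part of the product of $w$ and all nonzero polynomials in the descriptions of their graphs. Put

$$\Delta(z)=\operatorname{Res}_w(F,F_w),\qquad U=\{z\in\mathbb R^m:\Delta(z)\ne0\}.\tag{2.3}$$

Then $\Delta\not\equiv0$, and where $\Delta\ne0$ the polynomial $F(z,\cdot)$ has full degree and simple roots. Over a small ball in $U$ its real roots are analytic. Each defining polynomial has constant sign on the graph of each root, and on each band between them. The graph of a function contains no band. So $a$ and $\phi$ are analytic on $U$, and each is locally one of these roots.

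The next lemma follows Bernstein's dimension count and analytic continuation [4]; see [21] for its use with polynomial inequalities. We need the polynomial bound on the degree.

**Lemma 2.3.** *If $a,\phi$ are bounded and have compact support, then $f=ae^{i\phi}$ is holonomic of degree $D^C$. The polynomials $P_I$ can be computed in $D^C$ operations.*

*Proof.* For a polynomial $Q(z,w_1,w_2)$, write $[Q]=Q(z,a(z),\phi(z))$. Let

$$G=\Delta(z)F_w(z,w_1)F_w(z,w_2),\qquad\rho=[G].$$

Then $\rho\neq0$ on $U$, and $|\rho|$ is locally bounded by a multiple of $|\Delta|$. Implicit differentiation gives vector fields $V_j$, with polynomial coefficients of degree $D^C$, such that $\rho\,\partial_j[Q]=[V_jQ]$ on $U$.

Set $f_s=|\rho|^sf$ on $U$ and $f_s=0$ elsewhere. On $U$ we have

$$\partial_j\big([Q]\rho^{-r}|\rho|^se^{i\phi}\big)=\big[GV_jQ+(s-r)QV_jG+iGQV_jw_2\big]\,\rho^{-r-2}|\rho|^se^{i\phi}.$$

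By induction, for $|\alpha|\le k$,

$$Z^\alpha f_s=[Q_\alpha]\,\rho^{-2k}|\rho|^se^{i\phi}\quad\text{on }U.\tag{2.4}$$

Here $Q_\alpha$ is a polynomial of degree at most $k$ in $s$, and at most $M=kD^C$ in $(z,w_1,w_2)$. For real $s>2k+1$, these derivatives vanish at $\partial U$ faster than the distance to $\partial U$. So $f_s\in C^k(\mathbb R^m)$, and $Z^\alpha f_s=0$ off $U$.

Let $\lambda(z)$ be the leading coefficient of $F$ in $w$. Divide $\lambda^{2M}Q_\alpha$ by $F(z,w_1)$ and $F(z,w_2)$. The remainder $R_\alpha$ has degree less than $\deg_wF$ in each $w_j$, and degree at most $kD^C$ in $z$. All the remainders therefore lie in a space of dimension at most $D^Ck^m$ over $\mathbb C(s)$.

There are at least $k^{m+1}/(m+1)!$ multi-indices supported in $I$ with $|\alpha|\le k$. For some $k\le D^C$, this exceeds the dimension. We obtain a relation $\sum c_\alpha(s)R_\alpha=0$ over these multi-indices, with polynomials $c_\alpha$ not all vanishing at $s=0$. It is found by linear algebra over $\mathbb C[s]$ in $D^C$ operations.

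By (2.4), $\sum c_\alpha(s)Z^\alpha f_s=0$ for real $s>2k+1$. Paired with a test function, the left side is holomorphic for $\operatorname{Re}s>0$, so it vanishes there. As $s\downarrow0$ we have $f_s\to f$ in $L^1$. Hence we can take $P_I=\sum c_\alpha(0)\zeta^\alpha$. ∎

## 3. The separation of singularities

To compute the significant coefficients, we cover all but a tiny part of the cube by charts on which the kernel is analytic. Such parametrizations go back to Yomdin [24] and were developed in all dimensions by Binyamini and Novikov [5], who also use the valency of algebraic functions. We give a short proof of the effective, triangular version that we need.

Let $\mathbb D=\{\tau\in\mathbb C:|\tau|<2\}$. A holomorphic function $f$ on $\mathbb D^m$ is *algebraic of degree $E$* if $H(\tau,f(\tau))=0$ for a nonzero polynomial $H$ of degree at most $E$.

**Lemma 3.1.** *If $f$ is algebraic of degree $E$ and has no zero in $\mathbb D^m$, then $|\nabla f/f|\le CE$ for $|\tau|_\infty\le3/2$.*

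*Proof.* On a generic line parallel to a coordinate axis, $f$ is either constant or takes each value at most $E$ times. In the second case, the image of $\log f$ contains no disc of radius greater than $\pi E$, since such a disc contains $E+1$ points congruent modulo $2\pi i$. Bloch's theorem, applied on discs of radius $1/2$, bounds the derivative of $\log f$ by $CE$. The remaining lines follow by continuity. ∎

To *subdivide* means to cut $[-1,1]^m$ into $s^m$ equal cubes and, for each center $\tau^0$, to substitute $\tau^0+\tau/s$ for $\tau$. By Lemma 3.1, a subdivision with $s=\lceil CE\rceil$ achieves

$$|f(\tau)/f(0)-1|\le1/100\quad\text{on }\mathbb D^m.\tag{3.1}$$

A *system of charts* with tolerance $\eta<1/2$ is a sequence of finite families $\Psi_0,\dots,\Psi_m$. The family $\Psi_0$ contains only the empty map. Each $\psi\in\Psi_j$ has a parent $\chi\in\Psi_{j-1}$ and is a holomorphic map on $\mathbb D^j$ of the form

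$$\psi(\tau',\tau_j)=\big(\chi(\tau'),\,A(\tau')+S(\tau')\tau_j\big).$$

We require the following.

1. At real points, $A$ is real, $S>0$, and $\psi$ takes values in $(0,1)^j$.
2. We have $|A|+|S|\le2$, and the numbers $\sup|S|$ of the children of any one chart sum to at most $1$.
3. For each $\chi$ and each real $\tau'\in(-2,2)^{j-1}$, the intervals $A(\tau')+S(\tau')(-1,1)$ of its children are disjoint. They cover $(0,1)$ except for a set of length at most $\eta$.

Subdividing all charts with the same $s$ preserves these properties.

**Lemma 3.2.** *Let $P\ne0$ be a real polynomial of degree at most $D$ in $m$ variables. In $(D\log(2/\eta))^C$ operations one can construct a system of at most $(D\log(2/\eta))^C$ charts such that $P\circ\psi$ has no zero in $\mathbb D^m$ for $\psi\in\Psi_m$. On real points the charts are semialgebraic of complexity $D^C$.*

*Given bounded semialgebraic functions $a,\phi$ on $[0,1]^m$ of complexity at most $D$, one can also arrange that $a\circ\psi$ and $\phi\circ\psi$ extend holomorphically to $\mathbb D^m$, bounded by $2\sup|a|$ and $2\sup|\phi|$.*

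*Proof.* We use induction on $m$, the case $m=0$ being empty. Write the variables as $(z',y)$, and replace $P$ by $y(1-y)P$. Let $\lambda(z')$ be its leading coefficient in $y$, and let $\tilde F$ be the squarefree part of

$$\operatorname{Res}_w\big(P(z',w),P(z',2y-w)\big).$$

Where $\lambda\ne0$, the roots of $\tilde F(z',\cdot)$ are the midpoints of pairs of roots of $P(z',\cdot)$. They include the roots of $P$ and, for real $z'$, the real parts of those roots.

Apply the induction hypothesis to $\lambda\operatorname{Res}_y(\tilde F,\tilde F_y)$. Over each $\chi\in\Psi_{m-1}$, the roots of $\tilde F(\chi(\tau'),\cdot)$ are holomorphic functions on $\mathbb D^{m-1}$ that are everywhere distinct. A fixed subset of them gives the roots of $P$. Complex conjugation permutes them, so each is real at all real points or at none. By Bézout's inequality, their differences are algebraic of degree $D^C$. After subdividing, all these differences satisfy (3.1).

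Let $r_-<r_+$ be consecutive real roots of $\tilde F$ in $[0,1]$, and put $v=r_+-r_-$. Partition $(\eta/2,1/2)$, up to endpoints, into $O(\log(2/\eta))$ intervals $(t_0-t_1,t_0+t_1)$ with $t_1\le t_0/10$. For each such interval, give $\chi$ two children, with last coordinates

$$r_-+(t_0+t_1\tau_m)v\qquad\text{and}\qquad r_+-(t_0-t_1\tau_m)v .$$

Properties 1 and 3 are immediate. Property 2 follows from (3.1), since $0$ is one of the roots.

Suppose that the first child meets a root $r$ of $P$ at some point of $\mathbb D^m$. At that point, $b=(r-r_-)/v$ equals a number $t$ with $|t-t_0|\le t_0/5$. In particular $r\not\equiv r_-$. Applying (3.1) to $r-r_-$ and to $v$ gives $|b(0)-t_0|<t_0/2$. So $\operatorname{Re}r(0)$ lies strictly between $r_-(0)$ and $r_+(0)$. This is impossible, because $\operatorname{Re}r(0)$ is a real root of $\tilde F$. The second child is treated in the same way.

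Each $r_\pm$ is a real root of fixed rank in the ordering. Cylindrical decomposition therefore describes the new charts with complexity $D^C$. This completes the induction.

For the last assertion, extend $a,\phi$ by zero and include the factor $\Delta$ from (2.3) in $P$. Then $a\circ\psi$ and $\phi\circ\psi$ continue to $\mathbb D^m$ as simple roots of $F(\psi(\tau),\cdot)$, and are algebraic of degree $D^C$. Since $0$ is also a root, each is either identically zero or has no zero. One more subdivision gives (3.1), and hence the bounds. ∎

We now compute oscillatory integrals by slicing along level sets of the phase, a device used for estimates in [2].

**Lemma 3.3.** *Let $a,\phi$ be real semialgebraic functions of complexity at most $D$ on $[0,1]^m$, with $|a|\le1$ and $|\phi|\le H$, where $H\ge2$. Then $\int ae^{i\phi}$ can be computed with error $\eta<1/2$ in $(D\log(H/\eta))^C$ operations.*

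*Proof.* We have

$$e^{i\phi}=e^{-iH}\Big(1+2iH\int_0^1 1_{\{2Ht-H<\phi\}}\,e^{2iHt}\,dt\Big).$$

So it suffices to compute integrals $\int a_1(t,z)e^{i\xi t}\,dt\,dz$ over $[0,1]^{m+1}$ with error $c\eta/H$, where $\xi$ is real, $|a_1|\le1$, and $a_1$ has complexity $D^C$.

Apply Lemma 3.2 with tolerance $c\eta/H$, taking $t$ as the first coordinate. On each chart, $t$ is an affine function of $\tau_1$. The product of $a_1\circ\psi$ and the Jacobian is holomorphic on $\mathbb D^{m+1}$, and by property 2 the suprema of these products sum to at most $2$. Replace each product by its tensor Chebyshev interpolant of degree $C\log(H/\eta)$ on $[-1,1]^{m+1}$. The total error is at most $c\eta/H$. What remains are elementary integrals of polynomials against an exponential in $\tau_1$. ∎

## 4. The fast algorithm

We use the frame $\{g_\mu:\mu\in\frac12\mathbb Z^{2d}\}$ on $\mathbb R^d$. By Janssen's representation [17, Chapter 7], its frame operator is

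$$4^d\sum_{j\in\mathbb Z^{2d}}e^{-2\pi|j|^2}W_{2j},$$

and $W_{2j}W_{2j'}=W_{2j+2j'}$. The series $\sum_{j\in\mathbb Z}e^{-2\pi j^2}z^j$ differs from $1$ by less than $1/10$ on $e^{-3}\le|z|\le e^3$. So its reciprocal has Laurent coefficients $c_j=O(e^{-3|j|})$, which can be computed by a Neumann series. The dual window is

$$h=4^{-d}\sum_jc_{j_1}\cdots c_{j_{2d}}\,g_{2j},\qquad|h(x)|+|\hat h(x)|\le Ce^{-|x|}.$$

With $h_\mu=W_\mu h$, every $f\in L^2$ satisfies $f=\sum\langle f,h_\mu\rangle g_\mu=\sum\langle f,g_\mu\rangle h_\mu$.

*Proof of Theorem 1.1(a).* Let $b=\lceil\sqrt n+\ell\rceil$. Set $\tilde K(X,Y)=K(X/b,Y/b)$ on $[0,b]^{2d}$, and $\tilde K=0$ elsewhere. For $u\in\mathcal T_n$, let $\tilde u(Y)=u(Y/b)$, extended periodically. Its frequencies lie in $[-b,b]^d$. So in these variables both position and frequency have range of order $b$. For $\nu=(p,q)$, define

$$(\mathcal Au)_\nu=\langle\tilde u,h_\nu\rangle=\sum_k\hat u_k\,e^{2\pi i(k/b-q)\cdot p}\,\overline{\hat h(k/b-q)}.\tag{4.1}$$

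Then

$$|(\mathcal Au)_\nu|\le C\sqrt N\,\|u\|\,e^{-(|q|_\infty-b)_+}.\tag{4.2}$$

The series $\sum(\mathcal Au)_\nu g_\nu$ converges absolutely and locally uniformly. Its sum is $\tilde u$, as one sees by pairing with a Schwartz function $f$, whose expansion $\sum\langle f,g_\nu\rangle h_\nu$ converges in $L^1$. Therefore, for $u,w\in\mathcal T_n$,

$$\langle Tu,w\rangle=b^{-2d}\sum_{\mu,\nu}\overline{(\mathcal Aw)_\mu}\,G_{\mu\nu}\,(\mathcal Au)_\nu,\qquad G_{\mu\nu}=\langle\tilde K,\,g_\mu\otimes\overline{g_\nu}\rangle.\tag{4.3}$$

Since $\overline{g_{(p,q)}}=g_{(p,-q)}$, the entries $G_{\mu\nu}$ are the wave packet coefficients of $\tilde K$ in $m=2d$ variables.

The support of $\tilde K$ and (4.2) show that each term of the sum is at most

$$CN\|u\|\|w\|\,e^{-(|\mu|_\infty-b)_+-(|\nu|_\infty-b)_+}.$$

As $b\ge\ell$, restricting to $|\mu|_\infty,|\nu|_\infty\le B=Cb$ changes (4.3) by at most $\epsilon\|u\|\|w\|/2$. Only $Cb^{4d}$ terms remain, and $b,N\le Ce^\ell$. It therefore suffices to know each remaining entry of $G$ and of $\mathcal A$ with error $\eta=e^{-C\ell}$. The algorithm has three steps.

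**Step 1.** *Initialization.* The scaling changes only the coefficients in the description of the kernel. By Lemma 2.3, $\tilde K$ is holonomic of degree $D^C$, and we compute its equations. Since $\|\tilde K\|\le b^d$, Theorem 2.1 with $J=\lceil C\ell\rceil$ lists a set of at most

$$D^Cb^{2d}\ell^d\le D^C(N+\ell^{2d})\ell^d$$

entries, outside which $|G_{\mu\nu}|\le\eta$.

To compute a listed entry, restrict its integral to a cube of side $C\sqrt\ell$ about the center of the Gaussian. Replace the Gaussian there by a Taylor polynomial of degree $C\ell$. The resulting amplitude has complexity $(D\ell)^C$, and the phase is bounded by $Cb^2$. After rescaling, Lemma 3.3 gives the entry in $(D\ell)^C$ operations. We also tabulate the values of $\hat h$ needed below. The whole step costs $N(D\ell)^C$.

**Step 2.** *Compute the wave packet coefficients.* Obtain $\hat u$ by an FFT. In (4.1), keep the terms with $|k/b-q|_\infty\le C\ell$. Each $k$ is then used for $O(\ell^d)$ values of $q$. For fixed $q$ and $p=j/2$, the dependence on $k$ through $p$ is $e^{2\pi ik\cdot j/(2b)}$. Folding $k$ modulo $2b$ and taking one FFT of size $(2b)^d$ thus gives all $p$ at once. There are $O(b^d)$ values of $q$, so the cost is $O(N\ell^d+b^{2d}\log b)$.

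**Step 3.** *Apply the sparse matrix and synthesize.* Multiply by the stored entries of $b^{-2d}G$, and apply the adjoint of Step 2. By (4.3), the result is within $\epsilon\|u\|$ of $\Pi_nTu$. Steps 2 and 3 together cost $D^C(N+\ell^{2d})\ell^d$. ∎

**Remark.** Semialgebraicity was used only to find the equations and the entries. Once those are given, the same application cost holds for every kernel with $|K|\le1$ whose extension by zero is holonomic of degree $D$.

### 4.1. Values at points

The function $Tu$ is in general singular, so summing $\Pi_nTu$ does not give accurate point values. We work chart by chart, using Euler summation of Fourier series (see [6]).

**Lemma 4.1.** *Let $V$ be holomorphic on $\mathbb D^d$ with $|V|\le V_0$. Let $\hat V_k$ be the Fourier coefficients of its restriction to $[-3/2,3/2]^d$. For an integer $r\ge1$, put $\sigma_k=\prod_{j=1}^d\big(2^{-r}\sum_{i\ge|k_j|}\binom ri\big)$. Then*

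$$\Big|V(\tau)-\sum_{|k|_\infty\le r}\sigma_k\hat V_ke^{2\pi ik\cdot\tau/3}\Big|\le CV_0e^{-cr}\qquad\text{for }\tau\in[-1,1]^d.$$

*Proof.* Let $d=1$, $z=e^{2\pi i(t-\tau)/3}$ and $E(z)=((1+z)/2)^r$. The sum equals

$$\frac13\int_{-3/2}^{3/2}V(t)\,\frac{zE(z)-E(1/z)}{z-1}\,dt .$$

The integrand is holomorphic, so we may move the path to the lower half of the circle $|t|=3/2$. Then move the term containing $zE(z)$ to the upper half. This crosses only the pole $t=\tau$, which contributes $V(\tau)$.

On the upper half, $|z|\le1$ and $|z-1|\ge c$, so $|E(z)|\le e^{-cr}$. The same holds for $1/z$ on the lower half. The remainder is thus an integral of $V$ against a measure of mass at most $Ce^{-cr}$. For general $d$, take the tensor product of this identity. ∎

*Proof of Theorem 1.1(b).* Apply Lemma 3.2 to $a,\phi$ on $[0,1]^{2d}$, with the $x$ coordinates first and tolerance $\eta=e^{-C\ell}$. By property 3, choosing one coordinate at a time, we find for each target a point

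$$\tilde x_i=\chi(\tau),\qquad\chi\in\Psi_d,\quad\tau\in[-1,1]^d,\quad|\tilde x_i-x_i|_\infty\le\eta .$$

This costs $(D\ell)^C$ per target.

Fix $\chi\in\Psi_d$. For each descendant $\psi\in\Psi_{2d}$, let $y_\psi$ denote its last $d$ components, and let $S_\psi$ be the product of its last $d$ slopes. Define

$$V(\tau)=\sum_\psi\int_{(-1,1)^d}(K\circ\psi)(\tau,t)\;u(y_\psi(\tau,t))\;S_\psi(\tau,t)\,dt .$$

Property 3 gives

$$|Tu(\chi(\tau))-V(\tau)|\le d\eta\sqrt N\|u\|\qquad\text{for real }\tau\in(-2,2)^d.\tag{4.4}$$

The function $V$ is holomorphic on $\mathbb D^d$. There we have $|y_\psi|_\infty\le4$, $|\phi\circ\psi|\le2n$ and $\sum_\psi\sup|S_\psi|\le1$. Hence $|V|\le e^{Cn}\|u\|$. With $r=\lceil C(n+\ell)\rceil$, the error in Lemma 4.1 is at most $\epsilon\|u\|/4$. This choice of $r$ does not depend on $\eta$.

By (4.4), the coefficients $\hat V_k$ agree, up to known signs and an error $d\eta\sqrt N\|u\|$, with the Fourier coefficients of $T_\chi u$. Here $T_\chi$ has the kernel

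$$K\big(\chi(3x-\tfrac32(1,\dots,1)),\,y\big),$$

whose amplitude and phase have complexity $D^C$. Compute $\Pi_rT_\chi u$ by part (a) with accuracy $\eta$. For a large enough constant in the definition of $\eta$, these errors contribute at most $\epsilon\|u\|/4$ to the Euler sum.

Finally, evaluate the Euler sum at the $M_\chi$ targets of this chart by a nonuniform FFT [15], with error $\epsilon\|u\|/4$, in $(r^d+M_\chi)\ell^C$ operations. Since $r^d\le CN\ell^d$ and there are at most $(D\ell)^C$ charts, the total cost is $(N+M)(D\ell)^C$. ∎

### 4.2. Examples

*Example 1. Nonlocal diffusion with variable horizon.* We prove Corollary 1.2. Let $L=\log(N/(\epsilon\delta_0))$. We have

$$|\omega(x,y)|=O(\delta_0^{\beta-2}|y-x|^{-d-\beta}),\qquad\|\nabla u\|_\infty\le Cn\sqrt N\|u\|.$$

So at the targets, removing the region $|y-x|<r$ changes the integral by $O(\delta_0^{-2}r^{1-\beta}n\sqrt N\|u\|)$, provided $r\le\epsilon$. This is at most $\epsilon\|u\|/2$ for a suitable $r=e^{-O(L)}$. The remaining kernel $\omega_r$ is bounded by $e^{O(L)}$, and we must compute

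$$\int\omega_r(x,y)1_\Omega(y)u(y)\,dy-u(x)\int\omega_r(x,y)\,dy .\tag{4.5}$$

Move $x$ by at most $\eta$, and perturb $\kappa,\delta_1$ uniformly by at most $\eta$, where $\eta$ is small compared with $r$ and $\delta_0$. We claim that $\omega_r(x,\cdot)$ changes by at most $e^{O(L)}\eta$ in $L^1$. The mean value theorem gives this outside the two sets

$$\big||y-x|-r\big|=O(\eta),\qquad\big||y-x|-\delta(x,y)\big|=O(\eta).$$

Both sets have measure $O(\eta)$. For the second, this holds because $|y-x|-\delta(x,y)$ increases at rate at least $1/2$ along every ray from $x$.

Choose $\eta=e^{-O(L)}$ small enough, and replace $\kappa,\delta_1$ by Chebyshev interpolants of degree $O(L)$. The kernels in (4.5) become semialgebraic of complexity $O(L^C)$. Normalize them and apply Theorem 1.1(b), with accuracy $\eta$, to $u$ and to the constant $1$. The claim covers both the interpolation error and the displacement of the targets. The values $u(x_i)$ come from a nonuniform FFT. For $C^\infty$ data, interpolants of degree $O(e^{\theta L})$ suffice for every $\theta>0$, which gives the last assertion. ∎

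*Example 2. Peridynamics with cracks.* Let $\omega$ be a semialgebraic micromodulus with $|\omega|\le A|y-x|^{\beta-d}$, for some $A\ge1$ and fixed $\beta>0$. Let $\Gamma$ be any semialgebraic crack set. The linear bond-based model has the kernel

$$\omega(x,y)\,\frac{(y-x)\otimes(y-x)}{|y-x|^2}\,1_{\{[x,y]\cap\Gamma=\emptyset\}} .$$

By quantifier elimination, its components are semialgebraic. Removing the region $|y-x|<r$ changes the integral by $O(Ar^\beta\sqrt N\|u\|)$. So Theorem 1.1 applies with $\ell=\log(AN/\epsilon)$ and constants that also depend on $\beta$. The cracks may branch, end, or be tangent to horizons. Displacements $\sum_ja_ju_j$, with $u_j\in\mathcal T_n$ and bounded semialgebraic $a_j$, are handled term by term by absorbing $a_j$ into the kernel. This permits jumps across $\Gamma$ and square root behavior at crack tips.

*Example 3. Retarded potentials.* These were proposed as a further application in [23]. Let $Y:[0,1]^2\to\mathbb R^3$ be a bi-Lipschitz semialgebraic surface patch with area element $j(y)$, and put $r=|Y(x)-Y(y)|$. For a smooth density $\varphi$ that vanishes for $s\le0$,

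$$\int\frac{\varphi(y,t-r)}{r}\,j(y)\,dy=\iint1_{\{0<s<t-r\}}\,\frac{j(y)}r\,\partial_s\varphi(y,s)\,ds\,dy .$$

After the same cutoff at small $r$, this is an operator of Theorem 1.1 with $d=3$. If $\partial_s\varphi$ is represented by an element of $\mathcal T_n$ for $0\le s\le1$, the cost is near-linear in the number of space-time unknowns.

## 5. Conclusion

For semialgebraic kernels and trigonometric discretizations, singularities on sets of positive dimension are no obstacle to near-linear complexity. A kernel in $2d$ variables has about $N^2$ wave packet coefficients at the resolution of the grid. Its differential equations determine half of the phase space coordinates from the other half, up to short lists. This leaves about $N$ significant coefficients. In particular, the horizon does not have to be smoothed in order to obtain a fast algorithm.

The results are complexity bounds, and we report no numerical experiments. The exponents $C$ supplied by general elimination are large, and rounding errors in the set-up have not been analyzed. A practical code should derive the equations and charts for the kernel at hand. It also remains open whether point-sampled or low-order finite element matrices of these kernels can be applied to high accuracy at near-linear cost, and whether the inverses of these operators admit equally sparse representations.
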